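\documentclass{amsart}
\usepackage{bm,amssymb,mathtools,booktabs,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{nts}[thm]{Notation}
\newtheorem{dfn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\KK}{\bm{K}}
\newcommand{\XX}{\bm{X}}
\newcommand{\YY}{\bm{Y}}
\newcommand{\ZZ}{\bm{Z}}
\newcommand{\NN}{\bm{N}}
\newcommand{\UU}{\bm{U}}
\newcommand{\Sb}{\bm{S}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\med}{med}

\begin{document}

\title[Limit laws for the number of concepts]{Limit laws for the number of formal concepts of random formal contexts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{68T30 (06B99, 05C80, 60C05, 60F05)}

\begin{abstract}
Sakurai gave a superpolynomial lower bound for the average number of formal concepts of a random context on $n$ elements.
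In the same model, we prove that the logarithm of this number is asymptotically normal, provided that the object probability $p\in(0,1)$ is fixed, the incidence probability $q$ is bounded away from $0$, and $n(1-q)\to\infty$.
Within this range, we find the exact threshold for concentration around the average, the asymptotic variance above the threshold, and a log-normal limit at the threshold.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}
Does a random formal context have about as many concepts as the average predicts?
Sakurai~\cite{Sak21} considered a model in which each of $n$ elements becomes an object with probability $p$ and an attribute otherwise, and each incidence occurs with probability $q$.
For $p=q=1/2$, he proved that the number $\XX$ of concepts, or equivalently of maximal bicliques, satisfies $E\XX>n^{\log n}$ for large $n$.
As reported in~\cite{Bod26a}, the published version of his article gives superpolynomial growth for all fixed $p,q\in(0,1)$.

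More is known when the numbers of objects and attributes are prescribed.
Emilion and L\'evy~\cite{EL09} found exact formulas for the mean and the variance.
The closest work to ours is that of Bodini~\cite{Bod26a}.
For fixed $q$ and polynomially related numbers of objects and attributes, he determined $E\XX$ up to a factor $1+o(1)$, located the sizes of almost all concepts, and proved that $\XX/E\XX\to1$ in $L^1$.
These results do not describe the fluctuations of $\XX$.
Indeed, it is pointed out in~\cite[\S6]{Bod26b} that they do not assert $\Var\XX=o((E\XX)^2)$.

The main result of this article (Theorem~\ref{thm:main}) gives the limit distribution of $\XX$ in Sakurai's model.
It holds for fixed $p$ and for every sequence $q$ that is bounded away from $0$ and satisfies $n(1-q)\to\infty$.
Over this range, the number of concepts varies from quasi-polynomial to nearly exponential.
We prove that $\log\XX$ is always asymptotically normal, on an explicit scale.
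For $p=q=1/2$, the theorem gives
\[
 \Var\XX\sim\frac{4(\log_2n)^4}{n^2}(E\XX)^2,
 \qquad
 \frac{\XX-E\XX}{\sqrt{\Var\XX}}\Rightarrow\mathcal N,
\]
where $\mathcal N$ is a standard normal variable.
It also answers the opening question throughout the range.
The ratio $\XX/E\XX$ tends to $1$, to a log-normal variable, or to $0$, according as $1-q$ is much larger than, asymptotically proportional to, or much smaller than
\[
 n^{-2/3}\log^{4/3}n\quad(p=1/2),
 \qquad\qquad
 n^{-1/2}\log n\quad(p\ne1/2).
\]

Several ideas in the proof have precedents.
Section~\ref{sec:avg} adapts the coordinates of~\cite{Bod26a} to varying $q$; for fixed $q$, the estimate of the mean given there is finer than ours.
Olej\'ar and Toman~\cite{OT97} applied the second moment method to maximal cliques one size at a time.
Janson~\cite{Jan94} derived normal and log-normal laws for subgraph counts from the fluctuation of the number of edges, and transitions between these laws appear in~\cite{GS13,BGW24}.
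Our lower tail bound follows a scheme of Talagrand from spin glass theory (see also~\cite{CH02}), which combines a second moment, an overlap bound and a concentration inequality.
We supply the Lipschitz estimate that it needs by an entropy argument, in the spirit of the combinatorial entropies of~\cite{BLM13}.
This makes it possible to work below the threshold, where the moments of $\XX$ are dominated by rare contexts.

\section{Preliminaries}
\subsection{Formal concept analysis}
Our terminology follows~\cite{GW99}.
A \emph{context} $K=(G,M,I)$ has a set $G$ of \emph{objects}, a set $M$ of \emph{attributes}, and an \emph{incidence relation} $I\subseteq G\times M$.
We view it as a table with rows $G$, columns $M$, and crosses at $I$.
For $A\subseteq G$, let $A'$ be the set of attributes shared by all objects of $A$, and define $B'$ dually for $B\subseteq M$.
A \emph{concept} is a pair $(A,B)$ with $A'=B$ and $B'=A$.
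It is determined by its \emph{intent} $B$, and its \emph{size} is $(|A|,|B|)$.

Write $X(K)\ge1$ for the number of concepts, and $K-S$ for the context with a set $S$ of objects or attributes deleted.
An attribute $m\in B$ is \emph{essential} in a concept $(A,B)$ if some object outside $A$ has all attributes in $B\setminus\{m\}$.
Essential objects are defined dually.

\begin{lem}\label{lem:del}
For $S\subseteq M$, the intents of $K-S$ are the sets $B\setminus S$ with $B$ an intent of $K$.
For $m\in M$, we have $X(K-m)\le X(K)\le2X(K-m)$, and $X(K)-X(K-m)$ is the number of concepts in which $m$ is essential.
The dual statements hold for objects.
\end{lem}
\begin{proof}
The intents are the sets $A'$ with $A\subseteq G$, which gives the first claim.
The map $B\mapsto B\setminus\{m\}$ on intents is at most two-to-one.
Its two-element fibers correspond to intents $B\ni m$ for which $B\setminus\{m\}$ is also an intent.
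Since $(B\setminus\{m\})''\subseteq B$, this happens exactly when $m$ is essential.
\end{proof}

\subsection{Asymptotic analysis}
Limits are taken as $n\to\infty$, and inequalities are asserted for large $n$.
We write $x_n\asymp y_n$ if $x_n=O(y_n)$ and $y_n=O(x_n)$.
The arrow $\Rightarrow$ denotes convergence in distribution, and $\|\cdot\|$ is the $L^2$ norm.
A random variable is $o_P(y_n)$ if its ratio to $y_n$ tends to $0$ in probability.
A quantity is \emph{negligible} if it is $O(n^{-k})$ for every fixed $k$.

\subsection{Probabilistic inequalities}
We use the following standard results; see~\cite{BLM13}.
\begin{itemize}
\item \emph{Harris.} Decreasing events of independent bits are positively correlated.
\item \emph{Paley--Zygmund.} If $\YY\ge0$, then $P\{\YY\ge E\YY/2\}\ge(E\YY)^2/(4E\YY^2)$.
\item \emph{Efron--Stein.} A function $f$ of independent bits of mean $q$ satisfies $\Var f\le q(1-q)\sum_eE(\Delta_ef)^2$, where $\Delta_ef$ is the change in $f$ when bit $e$ goes from $0$ to $1$.
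\item \emph{Hoeffding.} A sum $\YY$ of $k$ independent indicators satisfies $P\{|\YY-E\YY|\ge t\}\le2e^{-2t^2/k}$. By negative association~\cite{DR98}, the same holds if balls are thrown independently into bins and $\YY$ counts the occupied bins among $k$ specified ones.
\item \emph{Talagrand}~\cite{Tal95}. Let $\mathcal A,\mathcal B$ be events in a finite product space and let $t>0$. Suppose that each $z\in\mathcal B$ has weights $c_m\ge0$ with $\sum c_m^2\le1$ such that $\sum_{m:z_m\ne\tilde z_m}c_m\ge t$ for all $\tilde z\in\mathcal A$. Then $P(\mathcal A)P(\mathcal B)\le e^{-t^2/4}$.
\end{itemize}

\section{Random contexts}
\begin{dfn}[\cite{Sak21}]
A random context has distribution $\kappa_{n,p,q}$ if it is generated as follows, with all choices independent.
Each element of $\{1,\dots,n\}$ is made an object with probability $p$ and an attribute otherwise.
Each object--attribute pair then receives a cross with probability $q$.
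\end{dfn}

From now on, we assume that
\begin{equation}\label{eq:hyp}
 p\in(0,1)\text{ is fixed},\quad q=q_n\in(0,1),\quad \inf_nq_n>0,\quad n(1-q_n)\to\infty.
\end{equation}

\begin{nts}\label{nts:main}
Set
\[
 r=1-q,\qquad\lambda=\log(1/q),\qquad d=\lambda n,\qquad\ell=\log d,\qquad L=\ell/\lambda.
\]
\end{nts}
Thus $r\asymp\lambda=O(1)$, $d\to\infty$ and $L/n=\ell/d\to0$.
We also have
\begin{equation}\label{eq:logs}
 \log n=O(L),\qquad\lambda\log L=O(\log\ell),\qquad\lambda\log L=O(\lambda\ell+1/d).
\end{equation}
For the last estimate, note that $\lambda\log(1/\lambda)$ is at most $2\lambda\ell$ if $\lambda\ge d^{-2}$, and at most $\sqrt\lambda\le1/d$ otherwise.

Most of the work is done in the \emph{fixed-size model}.
Here $\KK$ has $n_1$ objects, $n_2$ attributes, and a set $\bm I$ of independent crosses of probability $q$.
We require $n_1,n_2\in[\eta n,n]$ for an arbitrary fixed $\eta>0$, and all estimates are uniform in such $n_1,n_2$.
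This model is in force unless $\kappa_{n,p,q}$ is mentioned.

\begin{nts}
Let $\XX=X(\KK)$, and let $\XX_{ab}$ count the concepts of size $(a,b)$.
Put $\mu=E\XX$ and $\mu_{ab}=E\XX_{ab}$.
The \emph{weight} of a set of sizes is the sum of $w_{ab}=\mu_{ab}/\mu$ over the set.
Finally, put
\[
 \ZZ=\frac{|\bm I|-qn_1n_2}{\sqrt{qrn_1n_2}},\qquad\tau=L^2\sqrt{\frac r{qn_1n_2}}.
\]
\end{nts}
Since $qrn_1n_2\to\infty$, we have $\ZZ\Rightarrow\mathcal N$. Direct substitution gives
\begin{equation}\label{eq:tau}
 \tau^2\asymp\frac{n\ell^4}{d^3}=o\Bigl(\frac{L^2}n\Bigr),\qquad
 \frac1n\le\frac Ln=o(\tau),\qquad
 \frac{L^2}{n^2}=o\Bigl(\frac\tau{\sqrt n}\Bigr).
\end{equation}

\section{Average number of concepts}\label{sec:avg}
In this section, we find the sizes that contribute to the average.
A pair $(A,B)$ is a concept when $A\times B$ is full of crosses and no further row or column extends it.
Hence, as in~\cite{EL09,Sak21},
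\begin{equation}\label{eq:mu}
 \mu_{ab}=\binom{n_1}a\binom{n_2}bq^{ab}(1-q^a)^{n_2-b}(1-q^b)^{n_1-a}.
\end{equation}

\begin{nts}
Let $\ell_k=\log(\lambda n_k)$ for $k=1,2$, so that $\ell-O(1)\le\ell_k\le\ell$. Set
\[
 \alpha=\lambda a,\quad\beta=\lambda b,\quad x=\ell_2-\alpha,\quad y=\ell_1-\beta,\quad D=\max\{e^x,e^y,-x,-y\}.
\]
Thus $n_2q^a=e^x/\lambda$ and $n_1q^b=e^y/\lambda$.
With $\phi(t)=t\log t-t$, put
\begin{align*}
 F(\alpha,\beta)&=\alpha\ell_1+\beta\ell_2-\alpha\beta-\phi(\alpha)-\phi(\beta)-e^x-e^y\\
 &=\ell_1\ell_2-xy-\phi(\alpha)-\phi(\beta)-e^x-e^y
\end{align*}
and $F_0=\ell_1\ell_2-\phi(\ell_1)-\phi(\ell_2)$.
For a constant $C$, define sets of sizes $W_*\subseteq W_0\subseteq W_1$ by
\begin{gather*}
 W_1=\{D\le C\ell,\ \max(x,y)\ge-\ell^{2/3}\},\qquad W_0=\{D\le\log^3\ell\},\\
 W_*=W_0\cap\{\min(e^x,e^y)\ge\tfrac12\log\ell\}.
\end{gather*}
\end{nts}
On $W_1$ we have $a,b\asymp L$, $\min(a,b)\sim L$ and $q^a,q^b=O(\ell/d)$.
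On $W_0$ we have $a,b\sim L$ and $q^a,q^b=O(d^{-1}\log^3\ell)$.

\begin{prop}\label{prop:avg}
If the constant $C$ is large enough, then
\begin{enumerate}
\item[(i)] $\lambda\log\mu=F_0+O(\log^2\ell)$;
\item[(ii)] the complement of $W_0$ has weight at most $\ell^{-1/\lambda}$, which is $o(\sqrt\lambda)$;
\item[(iii)] $\sum_{(a,b)\notin W_1}\|\XX_{ab}\|\le n^{-5}\mu$.
\end{enumerate}
\end{prop}
\begin{proof}
By the Stirling formula, $\log\binom{n_1}a=a\log(en_1/a)+O(L^2/n+\log L)$ for $a\sim L$.
Hence \eqref{eq:mu} gives
\begin{equation}\label{eq:stirling}
 \lambda\log\mu_{ab}=F(\alpha,\beta)+O(\ell^2/d+\lambda\log L)\qquad\text{if }D=O(\log^3\ell).
\end{equation}
Choosing the size with $0\le x,y<\lambda$, we obtain
\begin{equation}\label{eq:lower}
 \lambda\log\mu\ge F_0-O(\log\ell).
\end{equation}

For the upper bounds, we may assume $x\ge y$ by transposition.
Let $\nu_{ab}\ge\mu_{ab}$ be the product \eqref{eq:mu} without its last factor.
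It is the expected number of $a$-sets $A$ of objects with $|A'|=b$.
By Lemma~\ref{lem:del}, $\XX\le2^aX(\KK-A)$.
The variable $X(\KK-A)$ is independent of $A'$ and has mean at most $\mu$. Therefore
\begin{equation}\label{eq:crude}
 E\XX_{ab}^2\le E(\XX_{ab}\XX)\le2^a\nu_{ab}\,\mu.
\end{equation}

First consider sizes outside the box $Q=\{-\ell^3\le x,y\le2\log\ell\}$.
If $x>2\log\ell$, use $\XX_{ab}\le\binom{n_1}a$.
Since $t\ell_1-\phi(t)$ increases on $[0,\ell_2]$,
\[
 \lambda\log\binom{n_1}a\le\alpha\ell_1-\phi(\alpha)\le F_0-(1-o(1))\ell\log\ell.
\]
If $x\le2\log\ell$ and $y<-\ell^3$, then $\beta\ge\ell^3$ and $\phi(\alpha)\ge\alpha$, so
\[
 \lambda\log(2^a\nu_{ab})\le\ell^2+2\beta\log\ell-\phi(\beta)\le0,
\]
and $\|\XX_{ab}\|\le\sqrt\mu$ by \eqref{eq:crude}.
There are at most $(n+1)^2=e^{O(L)}$ sizes. Thus \eqref{eq:lower} yields
\begin{equation}\label{eq:outQ}
 \sum_{(a,b)\notin Q}\|\XX_{ab}\|\le\mu\exp(-\tfrac12L\log\ell).
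\end{equation}

Inside $Q$, we have $\lambda\log\nu_{ab}\le F+e^y+\beta e^{-\alpha}\le F+e^y+1$.
With $x^-=\max(-x,0)$, we claim that
\begin{equation}\label{eq:key}
 F+e^y-F_0\le4\log^2\ell-x^--\ell_1\log\Bigl(1+\frac D{2\ell}\Bigr).
\end{equation}
Convexity gives $\phi(\ell_2)-\phi(\alpha)\le x\log\ell_2\le2\log^2\ell-x^-$, and similarly for $\beta$.
If $y\ge0$, then $xy\ge0$ and $D=e^x$, so the claim follows.
If $y<0$, write $y=-t\ell_1$ and $e^x=z\ell_1$, so that $D=\ell_1\max(t,z)$.
Then $-xy-e^x+\phi(\ell_1)-\phi(\beta)=-\ell_1J$, where
\begin{align*}
 J&=\log(1+t)+t\log(1+1/t)+\bigl(z-t-t\log(z/t)\bigr)\\
 &\ge\log(1+t)+\max(0,z/2-t)\ge\log\bigl(1+\max(t,z/2)\bigr).
\end{align*}
This proves \eqref{eq:key}.

The box contains $\exp(O(\log\ell)/\lambda)$ sizes.
Outside $W_0$, the right side of \eqref{eq:key} is at most $-\frac13\log^3\ell$.
So (i) and (ii) follow from \eqref{eq:lower}, \eqref{eq:outQ} and \eqref{eq:key}.

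For (iii), note that $\alpha\le\ell+x^-$. On $Q$, \eqref{eq:crude} therefore gives
\[
 \lambda\log(E\XX_{ab}^2/\mu^2)\le\ell+x^-+(F+e^y-F_0)+O(\log\ell).
\]
If $D>C\ell$, this is at most $2\ell-\frac12\ell\log(1+C/2)$ by \eqref{eq:key}.
If $x<-\ell^{2/3}$, it is at most $-\frac12\ell^{4/3}$, because $F+e^y-F_0\le-xy\le-x^2$.
As $\log n=O(L)$, a large $C$ gives (iii).
\end{proof}

We fix such a $C$.
When $\lambda$ is small, we need to locate the sizes more accurately. Put
\begin{equation}\label{eq:s}
 \omega=\ell^2/d+\lambda\ell,\qquad s=\ell^{1/4}\sqrt\omega,\qquad\bar\ell=\log(d/2).
\end{equation}

\begin{lem}\label{lem:bal}
Suppose $\lambda\le\ell^{-3}$.
Then the complement of $W_*$ has weight at most $e^{-1/\lambda}$.
If moreover $n_1,n_2=n/2+O(\sqrt{n\ell}+L)$, then $\{|\alpha-\beta|>s\}$ has weight at most $e^{-s^2/(2\lambda)}$.
\end{lem}
\begin{proof}
Here $\omega=o(s^2)$, $s\to0$ and $s^2/\lambda\to\infty$.
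We have $\partial F/\partial\alpha=y-\log\alpha+e^x$, and symmetrically for $\beta$.
So rounding a real point $(\tilde\alpha,\tilde\beta)$ with $D=O(\log^3\ell)$ to $\lambda\mathbb Z^2$ changes $F$ by $O(\omega)$.
By \eqref{eq:stirling} and \eqref{eq:logs}, for every such point,
\begin{equation}\label{eq:compare}
 \lambda\log w_{ab}\le F(\alpha,\beta)-F(\tilde\alpha,\tilde\beta)+O(\omega)\qquad\text{on }W_0.
\end{equation}
Also, $W_0$ has at most $(2L)^2=e^{O(\omega/\lambda)}$ elements.

Suppose $(a,b)\in W_0$ and $e^x<\frac12\log\ell$.
Since $y\le3\log\log\ell$, decreasing $\alpha$ by $1/2$ increases $F$ by at least $\frac12(1-\frac{\sqrt e}2-o(1))\log\ell$.
The same applies to $\beta$.
The first claim follows from \eqref{eq:compare} and Proposition~\ref{prop:avg}(ii).

Under the additional hypothesis, replacing $\ell_1$ and $\ell_2$ by $\bar\ell$ changes $F$ at the points under consideration by $O(\ell^{3/2}/\sqrt n+\ell^2/d)$.
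This is $O(\omega)$, because $\ell^{3/2}/\sqrt n$ is the geometric mean of $\ell^2/d$ and $\lambda\ell$.
For $(a,b)\in W_*$, put $t=(\alpha+\beta)/2$ and $z=(\alpha-\beta)/2$.
By the convexity of $\phi$,
\[
 F(t,t)-F(\alpha,\beta)\ge-z^2+2e^{\bar\ell-t}(\cosh z-1)-O(\omega)\ge(\alpha-\beta)^2-O(\omega),
\]
since $e^{\bar\ell-t}\to\infty$. Now apply \eqref{eq:compare} and the first claim.
\end{proof}

Next we vary the number of objects.
Call $k$ \emph{admissible} if $k$ and $n-k$ are at least $\frac12\min(p,1-p)n$.
Write $\mu(k)$ and $\mu_{ab}(k)$ for the averages when $(n_1,n_2)=(k,n-k)$.

\begin{lem}\label{lem:inc}
If $k$ and $k+1$ are admissible, then
\[
 \log\frac{\mu(k+1)}{\mu(k)}=\frac Lk-\frac L{n-k}+o\Bigl(\frac Ln\Bigr).
\]
If moreover $\tau=O(1)$ and $\delta=|k-n/2|=O(\sqrt{n\ell}+L)$, then the left side is $o(\tau)(1/\sqrt n+\delta/n)$.
\end{lem}
\begin{proof}
Let $V$ be the union of the sets $W_1$ over all admissible $k$.
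It is symmetric in $a$ and $b$, and has weight at least $1-n^{-5}$ for each such $k$.
On $V$, we have $a,b=O(L)$ and $q^a,q^b=O(L/n)$, so
\begin{equation}\label{eq:ratio}
\begin{split}
 \frac{\mu_{ab}(k+1)}{\mu_{ab}(k)}
 &=\frac{k+1}{k+1-a}\cdot\frac{n-k-b}{n-k}\cdot\frac{1-q^b}{1-q^a}\\
 &=1+\frac ak-\frac b{n-k}+q^a-q^b+O\Bigl(\frac{L^2}{n^2}\Bigr).
\end{split}
\end{equation}
Average this with the weights $w_{ab}$ belonging to $k$.
The first claim follows, as $W_0$ has weight $1-o(1)$.

For the second claim, set $\vartheta_{ab}=2(a-b)/n+q^a-q^b$ and $\xi=(\delta+L)L/n^2$.
Then \eqref{eq:ratio} equals $1+\vartheta_{ab}+O(\xi)$.
By \eqref{eq:tau}, $\xi=o(\tau)(1/\sqrt n+\delta/n)$ and $\delta\xi=O(\ell^2/d+n\ell^3/d^3)=o(1)$.
The quotient $w_{ba}/w_{ab}=\mu_{ab}(n-k)/\mu_{ab}(k)$ is a product of $2\delta$ ratios of the form \eqref{eq:ratio}, or of their inverses.
Hence
\[
 |w_{ab}-w_{ba}|\le(w_{ab}+w_{ba})\Bigl|\log\frac{w_{ba}}{w_{ab}}\Bigr|
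 =(w_{ab}+w_{ba})\,O\bigl(\delta(|\vartheta_{ab}|+\xi)\bigr).
\]
Since $\vartheta_{ba}=-\vartheta_{ab}$, it follows that
\[
 \sum_Vw_{ab}\vartheta_{ab}=\frac12\sum_V(w_{ab}-w_{ba})\vartheta_{ab}=O\Bigl(\delta\sum_Vw_{ab}\vartheta_{ab}^2+\xi\Bigr).
\]

It remains to prove that $\sum_Vw_{ab}\vartheta_{ab}^2=o(\tau/n)$, where $\tau/n\asymp\ell^2\sqrt\lambda/d^2$.
As $\vartheta_{ab}=O(\ell/d)$, we may discard sets of weight $o(\sqrt\lambda)$, including the complement of $W_0$.
On $W_0$, we have $\vartheta_{ab}^2=O((\alpha-\beta)^2d^{-2}\log^6\ell)$.
If $\lambda>\ell^{-3}$, the bound $|\alpha-\beta|=O(\log^3\ell)$ suffices.
Suppose $\lambda\le\ell^{-3}$.
The hypothesis $\tau=O(1)$ implies $\ell\asymp\log n$ and $1/d=O(\sqrt\lambda/\ell^2)$.
By Lemma~\ref{lem:bal}, the set $\{|\alpha-\beta|>s\}$ has weight at most $\exp(-\ell^{3/2}/2)=o(\sqrt\lambda)$.
For the other sizes, $s^2\log^6\ell=(\ell^{5/2}/d+\lambda\ell^{3/2})\log^6\ell=o(\ell^2\sqrt\lambda)$ gives the required bound.
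\end{proof}

\section{Variance of the number of concepts}
We now count ordered pairs of concepts $(A,B)$, $(\tilde A,\tilde B)$ of the same size $(a,b)$.
Their \emph{overlaps} are $i=|A\cap\tilde A|$ and $j=|B\cap\tilde B|$.
Put $u=a^2/n_1$ and $v=b^2/n_2$.
Let $\YY_{ab}(\varepsilon)$ be the number of such pairs with $i>(1+\varepsilon)u$ or $j>(1+\varepsilon)v$.

\begin{lem}\label{lem:second}
The following hold uniformly on $W_1$.
\begin{enumerate}
\item[(i)] $E\XX_{ab}^2\le\mu_{ab}^2e^{O(\tau^2)}$.
\item[(ii)] For fixed $\varepsilon\in(0,1]$, there is $c_\varepsilon>0$ with $E\YY_{ab}(\varepsilon)\le3\mu_{ab}^2e^{-c_\varepsilon L^2/n}$.
\item[(iii)] If $\tau\to0$ and $(a,b)\in W_0$, then $\Var\XX_{ab}\le(1+o(1))\tau^2\mu_{ab}^2$.
\end{enumerate}
\end{lem}
\begin{proof}
\emph{Correlation of two pairs.}
Let $\rho(a,b)$ be the probability that a random $a\times b$ table has no full row and no full column.
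We first show that
\begin{equation}\label{eq:rho}
 \rho(a,b)\le(1-q^a)^b(1-q^b)^ae^\gamma,\qquad\gamma=2abrq^{a+b-1}.
\end{equation}
Let $\mathcal E_k$ be the event that no column and none of the first $k-1$ rows is full.
Let $\mathcal E_k^-$ be the same event for the table without row $k$.
Then $P\{\text{row $k$ is full}\mid\mathcal E_k\}=q^bP(\mathcal E_k^-)/P(\mathcal E_k)$.

Given that no column is full, the columns are independent.
After row $k$ is deleted, each of them is a mixture of a full column and a column conditioned not to be full.
The condition on the first $k-1$ rows is decreasing, so its conditional probability is at least as large in the smaller table. Thus
\[
 \frac{P(\mathcal E_k^-)}{P(\mathcal E_k)}\ge\Bigl(\frac{1-q^{a-1}}{1-q^a}\Bigr)^b\ge1-\frac{brq^{a-1}}{1-q^a}.
\]
Therefore $P(\mathcal E_{k+1}\mid\mathcal E_k)\le(1-q^b)e^{\gamma/a}$, and multiplying over $k$ proves \eqref{eq:rho}.

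Two given pairs with overlaps $i,j$ are both concepts with probability
\[
 q^{2ab-ij}\rho(a-i,b-j)^2(1-2q^a+q^{2a-i})^{n_2-2b+j}(1-2q^b+q^{2b-j})^{n_1-2a+i}.
\]
The factors concern disjoint sets of entries: the two rectangles; the blocks $(A\setminus\tilde A)\times(\tilde B\setminus B)$ and $(\tilde A\setminus A)\times(B\setminus\tilde B)$; the other columns, restricted to $A\cup\tilde A$; and the other rows, restricted to $B\cup\tilde B$.
Let $R(i,j)$ be this probability divided by the product of the two individual probabilities.
The Harris inequality gives $\rho(a-i,b-j)(1-q^a)^j(1-q^b)^i\le\rho(a,b)$.
Together with \eqref{eq:rho}, this yields
\begin{equation}\label{eq:R}
 R(i,j)\le\exp\bigl(2\gamma+\lambda ij+2n_2q^{2a}(q^{-i}-1)+2n_1q^{2b}(q^{-j}-1)\bigr).
\end{equation}

We have $E\XX_{ab}^2=\mu_{ab}^2ER(\bm i,\bm j)$, where $\bm i,\bm j$ are the overlaps of independent uniformly chosen sets.
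They are independent, with means $u$ and $v$.
From $E\binom{\bm i}k\le u^k/k!$, we get
\begin{equation}\label{eq:hyper}
 P\{\bm i=k\}\le(eu/k)^k,\qquad Ee^{t\bm i}\le\exp(u(e^t-1))\quad(t\ge0),
\end{equation}
and likewise for $\bm j$.
Note that $\lambda u,\lambda v=O(\ell^2/d)$ and $\gamma=O(\tau^2)=o(L)$.

\emph{Large overlaps.}
By convexity, $n_2q^{2a}(q^{-i}-1)\le(i/a)n_2q^a=ie^x/\alpha=O(i)$.
Hence $R(i,j)\le\exp(2\gamma+\lambda ij+O(i+j))$.
If $\lambda i\ge1$, then $P\{\bm i=i\}\le e^{-(1-o(1))\ell i}$ by \eqref{eq:hyper}, and similarly for $j$.
On $W_1$ we have $\min(\alpha,\beta)\sim\ell$ and $\max(\alpha,\beta)=O(\ell)$. So there is a constant $c\in(0,1/2)$ with
\[
 \lambda ij\le\frac{\alpha\beta}{\alpha+\beta}(i+j)\le(1-2c)\ell(i+j).
\]
Use this bound if $\lambda\min(i,j)\ge1$, and use $\lambda ij\le\max(i,j)$ otherwise.
Whenever $\lambda\max(i,j)\ge1$, we obtain
\[
 P\{\bm i=i,\ \bm j=j\}R(i,j)\le\exp(2\gamma-c\ell\max(i,j)).
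\]
For a large constant $h$, the terms with $\lambda\max(i,j)>h$ thus contribute at most $n^{-5}e^{-L}$ to $ER(\bm i,\bm j)$.

\emph{Small overlaps.}
Let $\mathcal S$ be the event $\lambda\max(\bm i,\bm j)\le h$.
There, \eqref{eq:R} gives $R(i,j)\le\exp(2\gamma+\lambda ij+\zeta(i+j))$ with $0\le\zeta=O(D^2/d)$. We record that
\begin{equation}\label{eq:small}
 \gamma+\zeta(u+v)=O(\tau^2D^2/\ell^2).
\end{equation}
For $t\in[0,1]$, averaging over $\bm i$ by \eqref{eq:hyper} gives
\[
 E(Re^{t\bm i};\mathcal S)\le e^{u(e^t-1)}E(e^{\Xi_t};\lambda\bm j\le h),
 \qquad\Xi_t=2\gamma+\zeta\bm j+ue^t(e^{\zeta+\lambda\bm j}-1)\ge0.
\]
If $\lambda\bm j\le h$, then $\Xi_t\le\xi_0+\xi_1\bm j$, where $\xi_0=O(\tau^2)$ and $\xi_1=O(\ell^2/d)$ are nonnegative and deterministic.
Since $\xi_1v=O(\tau^2)$, another use of \eqref{eq:hyper} gives
\[
 E(Re^{t\bm i};\mathcal S)\le\exp\bigl(u(e^t-1)+O(\tau^2)\bigr).
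\]
Taking $t=0$ proves (i), as $\tau\ge1/n$.
Taking $t=\log(1+\varepsilon)$ bounds the contribution of $\mathcal S\cap\{\bm i>(1+\varepsilon)u\}$ by
\[
 \exp\bigl(-u((1+\varepsilon)\log(1+\varepsilon)-\varepsilon)+O(\tau^2)\bigr).
\]
The same argument applies to $\bm j$.
This proves (ii), because $u,v\asymp L^2/n=o(L)$ and $\tau^2=o(L^2/n)$.

Under the hypotheses of (iii), $uv(e^\lambda-1)\sim\tau^2$ and the quantity \eqref{eq:small} is $o(\tau^2)$. So
\[
 E\Xi_0\le2\gamma+\zeta v+u\bigl(\exp(\zeta+v(e^\lambda-1))-1\bigr)=(1+o(1))\tau^2.
\]
The function $e^z-1-z$ increases on $[0,\infty)$, whence
\[
 E(e^{\Xi_0}-1-\Xi_0;\lambda\bm j\le h)\le e^{\xi_0+v(e^{\xi_1}-1)}-1-\xi_0-\xi_1v=O(\tau^4+\xi_1^2v)=o(\tau^2).
\]
Adding these estimates proves (iii).
\end{proof}

When $\tau$ is small, the number of crosses accounts for almost all of the variance.

\begin{prop}\label{prop:var}
If $\tau\to0$, then $\|\XX/\mu-1-\tau\ZZ\|=o(\tau)$.
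\end{prop}
\begin{proof}
Conditioning $a$ entries not to be all crosses lowers their expected number of crosses by $arq^a/(1-q^a)$.
Conditioning on a given pair being a concept, we therefore find that, on $W_0$,
\[
 \frac{E(\ZZ\XX_{ab})}{\mu_{ab}}
 =\frac r{\sqrt{qrn_1n_2}}\Bigl(ab-\frac{a(n_2-b)q^a}{1-q^a}-\frac{b(n_1-a)q^b}{1-q^b}\Bigr)\sim\tau.
\]
Expand the square and use Lemma~\ref{lem:second}(iii) to get $\|\XX_{ab}/\mu_{ab}-1-\tau\ZZ\|=o(\tau)$ on $W_0$.
On $W_1\setminus W_0$, which has weight $o(1)$, this norm is $O(\tau)$ by Lemma~\ref{lem:second}(i).
Multiply by $w_{ab}$ and sum.
The sizes outside $W_1$ add $O(n^{-5})$ by Proposition~\ref{prop:avg}(iii).
\end{proof}

\section{Asymptotic distribution}
We can now state the main result. With Notation~\ref{nts:main}, define
\[
 \sigma_n=\frac{2L^2}n\sqrt{\frac{1-q}q}\quad\text{if }p=\frac12,
 \qquad\quad
 \sigma_n=\frac{|1-2p|\,L}{\sqrt{p(1-p)n}}\quad\text{if }p\ne\frac12.
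\]

\begin{thm}\label{thm:main}
Assume \eqref{eq:hyp}.
Let $\XX_n$ be the number of concepts of a random context with distribution $\kappa_{n,p,q}$, and let $\med\XX_n$ be any median of it.
Then
\begin{equation}\label{eq:clt}
 \frac{\log\XX_n-\log\med\XX_n}{\sigma_n}\Rightarrow\mathcal N,
\end{equation}
and both $\log E\XX_n$ and $\log\med\XX_n$ are equal to
\begin{equation}\label{eq:exp}
 \frac1\lambda\Bigl(\ell^2-2\ell\log\ell+\bigl(2+\log(p(1-p))\bigr)\ell+O(\log^2\ell)\Bigr).
\end{equation}
Moreover, the following hold.
\begin{enumerate}
\item[(i)] If $\sigma_n\to0$, then $\Var\XX_n\sim\sigma_n^2(E\XX_n)^2$ and $(\XX_n-E\XX_n)/\sqrt{\Var\XX_n}\Rightarrow\mathcal N$.
\item[(ii)] If $\sigma_n\to\sigma\in(0,\infty)$, then $\XX_n/E\XX_n\Rightarrow\exp(\sigma\mathcal N-\sigma^2/2)$.
\item[(iii)] If $\sigma_n\to\infty$, then $\XX_n/E\XX_n\to0$ in probability.
\end{enumerate}
\end{thm}

If $d>n^{2/5}$, then $\tau\to0$ and Proposition~\ref{prop:var} applies.
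For smaller $d$, we use the following counterpart in the fixed-size model.

\begin{prop}\label{prop:log}
If $d\le n^{2/5}$, then $\|\log\XX-E\log\XX-\tau\ZZ\|=o(\tau)$.
\end{prop}

Its proof requires two lemmas.
In this range, $\lambda\le1/d$, $q\to1$ and $n/d^2\ge n^{1/5}$.
The number $s$ of \eqref{eq:s} satisfies $s\asymp\ell^{5/4}/\sqrt d$.

\begin{lem}\label{lem:tail}
If $d\le n^{2/5}$, then $P\{\XX\le\mu e^{-n/d^2}\}$ is negligible.
\end{lem}
\begin{proof}
Call this event $\mathcal A$.
By Proposition~\ref{prop:avg}(ii), some $(a,b)\in W_0$ has $\mu_{ab}\ge\mu/n^2$. Let
\[
 \mathcal B=\{\XX_{ab}\ge\mu_{ab}/2,\ \YY_{ab}(1)\le\mu_{ab}^2/n\}.
\]
By Lemma~\ref{lem:second} and the Paley--Zygmund and Markov inequalities,
\[
 P(\mathcal B)\ge\tfrac14e^{-O(\tau^2)}-3ne^{-c_1L^2/n}\ge e^{-O(\tau^2+1)}.
\]

Fix $K\in\mathcal B$.
Let $\bm B$ be the intent of a uniformly chosen concept of $K$ of size $(a,b)$, and put $\pi_m=P\{m\in\bm B\}$.
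The sum $\sum_m\pi_m^2$ is the mean overlap of two independent copies of $\bm B$, so it is at most $2v+4$.
The entropy $H_m$ of the indicator of $\{m\in\bm B\}$ satisfies
$H_m\le\pi_m\log(e/\pi_m)\le(1+\ell)\max(\pi_m,1/d)$.
Consequently,
\[
 \sum_mH_m^2=O(n\ell^4/d^2).
\]

Let $\tilde K\in\mathcal A$, and let $S$ be the set of columns in which it differs from $K$.
By Lemma~\ref{lem:del}, $\bm B\setminus S$ takes at most $X(K-S)\le X(\tilde K)$ values.
The entropy of $\bm B$ is at least $\log(\mu_{ab}/2)$, so subadditivity of entropy gives
\[
 \log(\mu_{ab}/2)\le\log X(\tilde K)+\sum_{m\in S}H_m.
\]
Hence $\sum_{m\in S}H_m\ge n/d^2-\log(2n^2)\ge n/(2d^2)$.
Apply the Talagrand inequality to the independent columns, with weights proportional to $H_m$.
For some constant $c>0$,
\[
 P(\mathcal A)\le\exp\Bigl(O(\tau^2+1)-\frac{cn}{d^2\ell^4}\Bigr).
\]
This is negligible, since $\tau^2\asymp n\ell^4/d^3$ and $n/d^2\ge n^{1/5}$.
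\end{proof}

The lemma lets us pass from expected counts to the concepts of a single context.
Given $\KK$, choose a concept $(A,B)$ uniformly.
Then choose $(\tilde A,\tilde B)$ uniformly among the concepts of the same size $(a,b)$.
Let $i,j$ be the overlaps, and let $e_A,e_B$ be the numbers of essential objects and attributes of $(A,B)$.
We write $\av\cdot$ for the average over these choices, with $\KK$ held fixed.
For any property of concepts, the Jensen inequality over the sizes gives
\begin{equation}\label{eq:jensen}
 \av{\bm1\{(A,B)\text{ has it}\}}^2\le\av{\bm1\{(A,B)\text{ and }(\tilde A,\tilde B)\text{ have it}\}}.
\end{equation}

\begin{lem}\label{lem:typ}
Let $d\le n^{2/5}$ and fix $\varepsilon\in(0,1]$.
Except with negligible probability over $\KK$ and the chosen concepts,
\begin{enumerate}
\item[(i)] $(a,b)\in W_*$, and also $|\alpha-\beta|\le s$ if $n_1,n_2=n/2+O(\sqrt n)$;
\item[(ii)] $i\le(1+\varepsilon)u$ and $j\le(1+\varepsilon)v$;
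\item[(iii)] $\lambda e_A=\alpha(1-\exp(-e^x))+O(s)$ and $\lambda e_B=\beta(1-\exp(-e^y))+O(s)$.
\end{enumerate}
\end{lem}
\begin{proof}
Suppose that, given $\KK$, an event has probability at most $\bm T/\XX$, where $\bm T\ge0$ and $E\bm T=O(\mu e^{-2n/d^2})$.
By Lemma~\ref{lem:tail}, its total probability is negligible.
We exhibit such a $\bm T$ for each kind of failure.

For (i), count the concepts of the excluded sizes and use Lemma~\ref{lem:bal}.
Here $1/\lambda=n/d$ and $s^2/\lambda\asymp n\ell^{5/2}/d^2$.

The conditional probability that $(a,b)\in W_0$ and (ii) fails is the sum of $\YY_{ab}(\varepsilon)/(\XX\XX_{ab})$ over the sizes in $W_0$ that occur.
Since $\YY_{ab}(\varepsilon)\le\XX_{ab}^2$, we may take $\bm T=\sum_{W_0}\YY_{ab}(\varepsilon)^{1/2}$.
By Lemma~\ref{lem:second}(ii), $E\bm T\le\sqrt3\,\mu\exp(-c_\varepsilon n\ell^2/(2d^2))$.

For (iii), condition on a given pair $(A,B)$ with size in $W_0$ being a concept.
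The rows outside $A$, restricted to $B$, are independent and conditioned not to be full.
Each has its only blank at a given $m\in B$ with probability $\pi=rq^{b-1}/(1-q^b)$.
Thus $e_B$ counts the occupied bins among $b$ specified ones.
As $(n_1-a)\log(1-\pi)=-e^y(1+O(\ell/d))$, its mean is
\[
 b\bigl(1-(1-\pi)^{n_1-a}\bigr)=b(1-\exp(-e^y))+O(L\ell/d),
\]
and $L\ell/d=o(s/\lambda)$.
By the Hoeffding inequality, a deviation of $s/\lambda$ from the mean has probability at most $2\exp(-2s^2/(\lambda^2b))$, where $s^2/(\lambda^2b)\asymp n\ell^{3/2}/d^2$.
Let $\bm T$ count the concepts with size in $W_0$ and with such a deviation.
The argument for $e_A$ is dual.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:log}]
Put $\theta=L^2/(n_1n_2)\asymp\ell^2/d^2$.
Fix an entry $(g,m)$, and let $\KK^+$ and $\KK^-$ be $\KK$ with a cross and a blank at that entry.
We shall show that $\Delta=\log X(\KK^+)-\log X(\KK^-)$ satisfies
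\begin{equation}\label{eq:influence}
 \|\Delta-\theta\|=o(\theta).
\end{equation}
Let $\Pi^\pm$ be the proportion of concepts of $\KK^\pm$ that are not concepts of $\KK^\mp$.
Then $X(\KK^+)(1-\Pi^+)=X(\KK^-)(1-\Pi^-)$.
Also $|\Delta|\le\log2$ by Lemma~\ref{lem:del}.
Using the identity when both proportions are at most $1/2$, and the bound otherwise, we get
\begin{equation}\label{eq:Delta}
 |\Delta-\theta|=O(|\Pi^+-\theta|+\Pi^-+\theta^2).
\end{equation}

The concepts counted by $\Pi^+$ are those with $(g,m)\in A\times B$.
Furthermore, $\KK^+$ is distributed as $\KK$ conditioned on $(g,m)\in\bm I$.
By symmetry among the entries, \eqref{eq:jensen} and Lemma~\ref{lem:typ} with arbitrarily small $\varepsilon$,
\[
 E\Pi^+=\frac{E\av{ab}}{qn_1n_2}\sim\theta,\qquad
 E(\Pi^+)^2\le\frac{E\av{ij}}{qn_1n_2}\le(1+o(1))\theta^2.
\]
Hence $\|\Pi^+-\theta\|=o(\theta)$.

A concept $(A,B)$ counted by $\Pi^-$ satisfies $g\in A$, $m\notin B$ and $A\setminus\{g\}\subseteq\{m\}'$, or else it satisfies the dual conditions.
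In the first case it is a concept of $\KK-m$.
Since $X(\KK^-)\ge X(\KK-m)$, this case contributes at most the proportion $\Pi$ of concepts of $\KK-m$ with $g\in A$ and $A\setminus\{g\}\subseteq\{m\}'$.
Column $m$ is independent of $\KK-m$.
Apply \eqref{eq:jensen} and Lemma~\ref{lem:typ} to $\KK-m$, noting that $\lambda u=o(1)$, to obtain
\[
 E\Pi^2\le\frac1{n_1}E\av{iq^{2a-i-1}}=O\Bigl(\frac{L^2}{n^2}\cdot\frac{\log^6\ell}{d^2}\Bigr)=o(\theta^2).
\]
The dual case is the same. So $\|\Pi^-\|=o(\theta)$, and \eqref{eq:Delta} gives \eqref{eq:influence}.

The Efron--Stein inequality now yields
$\Var(\log\XX-\theta|\bm I|)=o(qrn_1n_2\theta^2)$.
Since $\theta\sqrt{qrn_1n_2}=q\tau\sim\tau$, the proposition follows.
\end{proof}

One more lemma accounts for the random number of objects.
Let $f(k)$ be the value of $E\log\XX$ for $(n_1,n_2)=(k,n-k)$, and put
\[
 \chi=\frac L{pn}-\frac L{(1-p)n}.
\]

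\begin{lem}\label{lem:split}
If $d\le n^{2/5}$ and $k=pn+O(\sqrt n)$, then $f(k+1)-f(k)=\chi+o(\sigma_n/\sqrt n)$.
\end{lem}
\begin{proof}
Take $(n_1,n_2)=(k+1,n-k)$.
By Lemma~\ref{lem:del}, $t_m=1-X(\KK-m)/\XX$ lies in $[0,1/2]$ and is the proportion of concepts in which $m$ is essential.
So $\sum_mt_m=\av{e_B}$, and $\sum_mt_m^2\le\av j$ by \eqref{eq:jensen}.
Average $-\log(1-t_m)=t_m+O(t_m^2)$ over $m$ and take expectations.
As $E\av j=O(L^2/n)$ by Lemma~\ref{lem:typ},
\[
 E\log\XX-f(k+1)=E\av{e_B}/n_2+O(L^2/n^2).
\]
Subtracting this from the dual formula gives
\[
 f(k+1)-f(k)=E\av{e_A}/n_1-E\av{e_B}/n_2+O(L^2/n^2).
\]
By Lemma~\ref{lem:typ}, $E\av{e_A}\sim E\av{e_B}\sim L$.
This settles the case $p\ne1/2$, where $\sigma_n/\sqrt n\asymp L/n$.

Let $p=1/2$, so that $\chi=0$ and $\sigma_n\sim\tau$.
Put $\Psi(t)=t(1-\exp(-e^{\bar\ell-t}))$.
Since $\ell_1,\ell_2=\bar\ell+O(n^{-1/2})$, the conclusions of Lemma~\ref{lem:typ} imply $\lambda e_A=\Psi(\alpha)+O(s)$ and $\lambda e_B=\Psi(\beta)+O(s)$.
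For $t$ between $\alpha$ and $\beta$, we have $z=e^{\bar\ell-t}\ge\frac12\log\ell-o(1)$, and so $|\Psi'(t)|\le1+tze^{-z}=O(\sqrt\ell\log\ell)$.
As $|\alpha-\beta|\le s$, we get
\[
 \frac{|E\av{e_A-e_B}|}n=O\Bigl(\frac{s\sqrt\ell\log\ell}d\Bigr)=O\Bigl(\frac{\ell^{7/4}\log\ell}{d^{3/2}}\Bigr)=o\Bigl(\frac\tau{\sqrt n}\Bigr).
\]
The remaining errors are $O(L/n^{3/2}+L^2/n^2)$, which is $o(\tau/\sqrt n)$ by \eqref{eq:tau}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\NN$ be the number of objects, and put $k_0=\lfloor pn\rfloor$.
Given an admissible value of $\NN$, we are in the fixed-size model with $(n_1,n_2)=(\NN,n-\NN)$.
This defines $\tau$, $\ZZ$ and $\UU=\mu(\NN)/\mu(k_0)$.
Set all three to $0$ when $\NN$ is not admissible.

Let $\Sb=\chi(\NN-pn)$.
Put $\ZZ^*=\ZZ$ if $p=1/2$, and $\ZZ^*=\Sb/\sigma_n$ otherwise.
Then $E\ZZ^*=0$, $\|\ZZ^*\|\to1$ and $\ZZ^*\Rightarrow\mathcal N$.
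If $p=1/2$, then $\Sb=0$, and $\tau/\sigma_n$ is bounded and tends to $1$ in probability.
If $p\ne1/2$, then $\tau=o(\sigma_n)$ uniformly by \eqref{eq:tau}.
In both cases,
\begin{equation}\label{eq:Zstar}
 \|\Sb+\tau\ZZ-\sigma_n\ZZ^*\|=o(\sigma_n).
\end{equation}

\emph{The average.}
In the fixed-size model, Proposition~\ref{prop:avg}(iii) and Lemma~\ref{lem:second}(i) give
\begin{equation}\label{eq:L2}
 \|\XX\|\le2\mu e^{O(\tau^2)}.
\end{equation}
For $n_1=n_2=n$, this is $e^{o(n)}$.
By Lemma~\ref{lem:del}, it follows that $E(\XX_n^2\mid\NN)\le e^{o(n)}$ for every value of $\NN$.
Inadmissible values have exponentially small probability, so their contribution to $E\XX_n$ and $E\XX_n^2$ is negligible.
For admissible values, Lemma~\ref{lem:inc} gives
\begin{equation}\label{eq:Ucrude}
 |\log\UU|=O(|\NN-k_0|L/n).
\end{equation}
By the Hoeffding inequality, $\log E\XX_n=\log\mu(k_0)+O(1+L^2/n)$.
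Since $L^2/n=o(1/\lambda)$, Proposition~\ref{prop:avg}(i) shows that $\log\mu(k_0)$ and $\log E\XX_n$ have the form \eqref{eq:exp}.

\emph{The logarithm.}
Suppose that $p\ne1/2$ or $\sigma_n=O(1)$.
For any constant $C'$, summing the increments in Lemma~\ref{lem:inc} gives
\begin{equation}\label{eq:Ufine}
 \log\UU=\Sb+o(\sigma_n)\Bigl(1+\frac{(\NN-pn)^2}n\Bigr)
 \quad\text{if }|\NN-pn|\le C'(\sqrt{n\ell}+L).
\end{equation}
Put $c_n=\log\mu(k_0)$ if $d>n^{2/5}$, and $c_n=f(k_0)$ otherwise.
Then
\[
 \log\XX_n=c_n+\Sb+\tau\ZZ+o_P(\sigma_n).
\]
Along indices of the first kind, this follows from Proposition~\ref{prop:var} and \eqref{eq:Ufine}.
Along those of the second kind, it follows from Proposition~\ref{prop:log} and Lemma~\ref{lem:split}, because $(\NN-pn)/\sqrt n$ is tight.
By \eqref{eq:Zstar}, $(\log\XX_n-c_n)/\sigma_n\Rightarrow\mathcal N$.
The limit has the unique median $0$, so $\log\med\XX_n=c_n+o(\sigma_n)$, and \eqref{eq:clt} follows.

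When $d\le n^{2/5}$, the Jensen inequality and Lemma~\ref{lem:tail}, with $0\le\log\XX\le n$, show that
$\log\mu(k_0)-n/d^2-o(1)\le f(k_0)\le\log\mu(k_0)$.
In all cases $\sigma_n=O(L/\sqrt n)=o(1/\lambda)$.
Hence $\log\med\XX_n$ also has the form \eqref{eq:exp}.

\emph{Bounded $\sigma_n$.}
Suppose $\sigma_n=O(1)$. Then $\ell\asymp\log n$. We claim that
\begin{equation}\label{eq:U}
 \|\UU-e^{\Sb}\|=o(\sigma_n),\qquad\|\UU\|=O(1).
\end{equation}
The variable $(\NN-pn)/\sqrt n$ has uniformly sub-Gaussian tails, and $\Sb$ is an $O(\sigma_n)$ multiple of it.
So $\|e^{\Sb}\|=O(1)$, and the range in \eqref{eq:Ufine} contributes $o(\sigma_n)$ to the first norm.
By \eqref{eq:Ucrude} and the Hoeffding inequality, a value of $\NN$ at distance $\delta$ from $pn$ contributes at most $\exp(O(1+\delta L/n)-2\delta^2/n)$ to $E(\UU^2+e^{2\Sb})$.
For large $C'$, the sum of these terms over $\delta>C'(\sqrt{n\ell}+L)$ is $O(n^{-5})$.
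This proves \eqref{eq:U}.

If $\sigma_n\to0$, then \eqref{eq:U} gives $\|\UU-1-\Sb\|=o(\sigma_n)$.
Conditioning on $\NN$, we get $\|(\UU-1)\tau\ZZ\|=O(\sigma_n^2)$.
Proposition~\ref{prop:var} likewise gives $\|\XX_n/\mu(k_0)-\UU(1+\tau\ZZ)\|=o(\sigma_n)$.
With \eqref{eq:Zstar}, these estimates yield
\[
 \|\XX_n/\mu(k_0)-1-\sigma_n\ZZ^*\|=o(\sigma_n),
\]
which proves (i).

Next let $\sigma_n\to\sigma\in(0,\infty)$.
By \eqref{eq:L2} and \eqref{eq:U}, $\|\XX_n\|=O(\mu(k_0))$.
Also $E\XX_n\ge(1-o(1))\mu(k_0)$, since $Ee^{\Sb}\ge1$.
Thus $\XX_n/E\XX_n$ is uniformly integrable.
We know that $\XX_n/\med\XX_n\Rightarrow e^{\sigma\mathcal N}$.
So every limit point $t$ of $\med\XX_n/E\XX_n\in[0,2]$ satisfies $tEe^{\sigma\mathcal N}=1$.
Hence $t=e^{-\sigma^2/2}$, which proves (ii).

\emph{Unbounded $\sigma_n$.}
Let $\sigma_n\to\infty$.
For each fixed $z$, the probability that $\XX_n>e^{c_n+z\sigma_n}$ has a positive limit.
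Hence $\log E\XX_n\ge c_n+z\sigma_n-O(1)$.
As $z$ is arbitrary, $(\log E\XX_n-c_n)/\sigma_n\to\infty$.
Since $(\log\XX_n-c_n)/\sigma_n$ is tight, (iii) follows.
\end{proof}

We finish by expressing the three cases in terms of $q$.
The scale $\sigma_n$ has order $\sqrt n\,\ell^2/d^{3/2}$ if $p=1/2$, and order $\sqrt n\,\ell/d$ otherwise.
Both expressions decrease in $d$ for large $d$.
Table~\ref{tbl} lists the values of $1-q$ that lead to case (ii), with a constant $c>0$.
Cases (i) and (iii) correspond to $c\to\infty$ and $c\to0$.
In particular, every fixed $q$ falls under case (i).

\begin{table}[htbp]
\centering
\begin{tabular}{llll}
\toprule
 & $1-q$ & $\lim\sigma_n$ & source of the fluctuation\\
\midrule
$p=1/2$ & $c\,n^{-2/3}\log^{4/3}n$ & $2/(9c^{3/2})$ & number of crosses\\
$p\ne1/2$ & $c\,n^{-1/2}\log n$ & $|1-2p|/(2c\sqrt{p(1-p)})$ & number of objects\\
\bottomrule\\
\end{tabular}
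\caption{Where the average ceases to be typical.}
\label{tbl}
\end{table}

\section{Conclusions}
For random contexts with distribution $\kappa_{n,p,q}$ satisfying \eqref{eq:hyp}, we have shown that the logarithm of the number of concepts is asymptotically normal on the scale $\sigma_n$.
The number itself is asymptotic to its average, in probability, if and only if $\sigma_n\to0$.
In that case its relative standard deviation is asymptotic to $\sigma_n$.
Propositions~\ref{prop:var} and~\ref{prop:log} give the corresponding normal limits when the numbers of objects and attributes are prescribed and comparable.
The ranges $q\to0$ and $n(1-q)=O(1)$ are not treated here.

\begin{thebibliography}{99}
\bibitem{BGW24} M.~Basu Roy Chowdhury, S.~Ganguly and V.~Winstein, \emph{Gaussian to log-normal transition for independent sets in a percolated hypercube}, arXiv:2410.07080 (2024).
\bibitem{Bod26a} O.~Bodini, \emph{Formal concepts in random binary contexts: asymptotic enumeration, concentration, and higher-dimensional extensions}, arXiv:2612.13217 (2026).
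\bibitem{Bod26b} O.~Bodini, \emph{Maximal cliques in random graphs and hypergraphs: asymptotic enumeration, oscillations, localisation, and concentration}, arXiv:2612.12778 (2026).
\bibitem{BLM13} S.~Boucheron, G.~Lugosi and P.~Massart, \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}, Oxford University Press, 2013.
\bibitem{CH02} P.~Carmona and Y.~Hu, \emph{On the partition function of a directed polymer in a Gaussian random environment}, Probab. Theory Related Fields \textbf{124} (2002), 431--457.
\bibitem{DR98} D.~Dubhashi and D.~Ranjan, \emph{Balls and bins: a study in negative dependence}, Random Structures Algorithms \textbf{13} (1998), 99--124.
\bibitem{EL09} R.~Emilion and G.~L\'evy, \emph{Size of random Galois lattices and number of closed frequent itemsets}, Discrete Appl. Math. \textbf{157} (2009), 2945--2957.
\bibitem{GW99} B.~Ganter and R.~Wille, \emph{Formal Concept Analysis: Mathematical Foundations}, Springer, 1999.
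\bibitem{GS13} P.~Gao and C.~M.~Sato, \emph{A transition of limiting distributions of large matchings in random graphs}, arXiv:1305.5009 (2013).
\bibitem{Jan94} S.~Janson, \emph{The numbers of spanning trees, Hamilton cycles and perfect matchings in a random graph}, Combin. Probab. Comput. \textbf{3} (1994), 97--126.
\bibitem{OT97} D.~Olej\'ar and E.~Toman, \emph{On the order and the number of cliques in a random graph}, Math. Slovaca \textbf{47} (1997), 499--510.
\bibitem{Sak21} T.~Sakurai, \emph{On formal concepts of random formal contexts}, arXiv:2101.11023 (2021).
\bibitem{Tal95} M.~Talagrand, \emph{Concentration of measure and isoperimetric inequalities in product spaces}, Publ. Math. Inst. Hautes \'Etudes Sci. \textbf{81} (1995), 73--205.
\end{thebibliography}

\end{document}
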